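# STABILITY OF LOCAL MINIMIZERS OF REGULARIZED LEAST SQUARES: ARBITRARY POINT SINGULARITIES, AND NON-INJECTIVE OPERATORS WITH GENERICALLY WEIGHTED RADIAL PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durand and Nikolova proved that, for almost every $y$, all local minimizers of $\|Lx-y\|^2+\sum_i\varphi_i(G_ix)$ are strict and move smoothly with $y$. They assumed that $L$ is injective and that each potential has at most one singular point, of a regular type. We extend their theorem to every $L$ that has no nonzero null vector in common with all the $G_i$. The terms that depend only on $Lx$ need only be smooth outside a closed countable set. The other terms must be radial, and smooth with positive radial derivative away from their centers. The conclusion holds for almost every choice of the weights of these radial terms. Under further conditions on the gradients at the singular points and at infinity, the local minimizers form finitely many smooth branches near each point of an open data set of full measure. For injective $L$ no weights are involved, and our assumptions are weaker than the original ones.

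**Key words.** regularized least squares, generic stability, non-injective operator, nonconvex regularization, total variation, half-quadratic regularization

## 1. Introduction

A signal or image $x\in\mathbb R^p$, observed through a linear operator $L:\mathbb R^p\to\mathbb R^q$, is commonly estimated from data $y$ by a local minimizer of

$$\mathcal E(x,y)=\|Lx-y\|^2+\sum_{i=1}^r\varphi_i(G_ix).\tag{1}$$

The linear maps $G_i:\mathbb R^p\to\mathbb R^s$ are often finite differences, and the potentials $\varphi_i:\mathbb R^s\to\mathbb R$ are usually radial:

$$\varphi_i(z)=\beta_i\,\phi_i(\|z-\theta_i\|),\qquad \beta_i>0.\tag{2}$$

Standard choices of $\phi_i(t)$, with $\alpha>0$, are

$$t^\alpha,\qquad \frac{\alpha t}{1+\alpha t},\qquad \log(1+\alpha t),\qquad \frac{\alpha t^2}{1+\alpha t^2},\qquad 1-e^{-\alpha t^2}.\tag{3}$$

We ask for which data every local minimizer is strict and can be continued smoothly when $y$ varies.

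Durand and Nikolova [5, Theorem 4.2] showed that the exceptional data form a negligible set. They require $L$ to be injective (their H1). They also require each $\varphi_i$ to be continuous, and $\mathcal C^m$ except at one point, where its gradient has uniform directional limits that are Lipschitz in the direction (H4–H6). If the gradients grow sublinearly (H3), the closure of the exceptional set is negligible too. Injectivity rules out inpainting, super-resolution and all undersampled measurements.

The later results closest to ours either perturb the objective by all linear forms or assume convexity. Drusvyatskiy, Ioffe and Lewis [3] obtain finitely many smooth branches of critical points for almost every linear perturbation of a lower semicontinuous semialgebraic function. Their singular sets may be more general than ours. Generic nondegeneracy for lower-$\mathcal C^2$ functions is proved in [4]. In (1), however, the data supply all linear perturbations only when $L$ is injective.

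For arbitrary $L$, Vaiter et al. [10] study the derivative of the fit $L\hat x$ for convex partly smooth penalties, and Smulansky, Hoheisel and Nghia [9] give criteria for stability at a given solution of a convex problem. Ali and Tibshirani [1] prove uniqueness for the generalized lasso, and Bellec and Zhang [2] prove strict complementarity for the group lasso. Both results hold for almost every pair $(L,y)$, so they do not apply to a prescribed mask or blur.

Our main result, Theorem 4.1, keeps $L$ fixed and assumes neither convexity nor semialgebraicity. It contains the theorem of [5] and improves it in three ways.

- Injectivity is replaced by the condition $\ker L\cap\bigcap_i\ker G_i=\{0\}$, without which no minimizer is strict. In exchange, the terms that act on $\ker L$ must have the form (2), with $\phi_i$ smooth and $\phi_i'>0$ on $(0,\infty)$, and a negligible set of their weights is excluded. This covers weighted isotropic total variation and all of (3).
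- For negligibility of the exceptional set, H4–H6 and continuity are dropped. The terms that do not act on $\ker L$ may behave arbitrarily at a closed countable set of points.
- For the statement about the closure, infinite slopes are allowed and the growth condition is relaxed. The conclusion becomes a description of all local minimizers by finitely many branches.

From [5] we take the partition of $\mathbb R^p$ into strata, the separation of a tangential from a transversal condition, and the use of Sard's theorem and of boundaries of convex sets. We parametrize stationary points by the auxiliary variables of half-quadratic regularization, due to Geman and Reynolds [6]. Making a smooth potential nondegenerate by varying its parameters is a classical idea; see [7] and, for a recent use, [8].

The new difficulty is that the data and the weights together need not move the gradient in every direction. A minimizer can then stay on a singular stratum although the objective does not grow linearly, or even quadratically, away from it. Lemma 3.3 and Proposition 4.4 deal with this situation.

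## 2. Motivation and definitions

Fix an integer $m\ge2$. A local minimizer $\hat x$ of $\mathcal E(\cdot,y)$ is *strict* if $\mathcal E(x,y)>\mathcal E(\hat x,y)$ for all $x\ne\hat x$ near $\hat x$. The first definition follows [5].

**Definition 2.1.** A *minimizer function* is a map $\mathcal X:O\to\mathbb R^p$, with $O\subset\mathbb R^q$ open, whose value at each $y\in O$ is a strict local minimizer of $\mathcal E(\cdot,y)$. We write $y\in\Omega$ if every local minimizer of $\mathcal E(\cdot,y)$ is the value at $y$ of a $\mathcal C^{m-1}$ minimizer function.

This does not prevent new minimizers from appearing at data arbitrarily close to $y$. The next property does.

**Definition 2.2.** We write $y\in\Omega_*$ if, on some open neighborhood $O$ of $y$, there are finitely many $\mathcal C^{m-1}$ minimizer functions (possibly none) whose values at each $y'\in O$ are distinct and are exactly the local minimizers of $\mathcal E(\cdot,y')$.

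The set $\Omega_*$ is open and contained in $\Omega$. Two examples show what can be expected when $L$ has a kernel.

**Example 1.** Add weights to [5, Example 3]:
$$\mathcal E(x,y)=(x_1-x_2-y)^2+\beta_1|x_1|+\beta_2|x_2|.$$
If $\beta_1=\beta_2$ and $|y|>\beta_1/2$, the minimizers fill a segment. Some weights must therefore be excluded, and varying one common regularization parameter is not enough.

**Example 2.** In Example 1, replace $|x_j|$ by $\phi(|x_j|)$, where $\phi$ is constant on $(a,a')\subset(0,\infty)$. Every $x$ with $x_1,-x_2\in(a,a')$ and $x_1-x_2=y$ is a nonstrict local minimizer. Hence $(2a,2a')\subset\Omega^c$ for all weights.

Next, let $\varphi$ be a norm on $\mathbb R^2$, smooth outside the origin, with $\varphi(x)=|x_1|$ when $|x_2|\le|x_1|/2$. For every $\beta>0$ and $y>\beta/2$, the function $(x_1-y)^2+\beta\varphi(x)$ has nonstrict minimizers. So the terms that act on $\ker L$ cannot be arbitrary, even if they are convex and coercive.

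Accordingly, we partition $\{1,\dots,r\}$ into a set $P$ of prescribed terms and a set $R$ of weighted radial terms. Either set may be empty.

**A1.** $\ker L\cap\bigcap_{i=1}^r\ker G_i=\{0\}$.

**A2.** *For $i\in P$, we have $\ker L\subset\ker G_i$, and $\varphi_i$ is $\mathcal C^m$ outside a closed, at most countable set $\Sigma_i\subset\mathbb R^s$.*

**A3.** *For $i\in R$, the potential has the form (2), where $\phi_i:[0,\infty)\to[0,\infty)$ vanishes at $0$ and is $\mathcal C^m$ on $(0,\infty)$ with $\phi_i'>0$.*

For $i\in P$ we write $G_i=M_iL$ with $M_i$ linear. For $i\in R$ we put $\Sigma_i=\{\theta_i\}$. The sets $\Omega$ and $\Omega_*$ depend on $\beta=(\beta_i)_{i\in R}\in(0,\infty)^R$. Assumption A3 allows a jump at $0$, as well as oscillations such as $\phi_i(t)=t(2+\sin\log t)$.

For $s=1$, no other closed singular sets could be allowed in A2.

**Example 3.** A closed uncountable set $\Sigma\subset\mathbb R$ contains a negligible compact set $K$ that carries an atomless probability measure. Let $\varphi'$ be its distribution function. Then $\varphi$ is convex, and smooth outside $\Sigma$. The only minimizer of $(x-y)^2+\varphi(x)$ is $h^{-1}(y)$, where $h(x)=x+\varphi'(x)/2$. The compact set $h(K)$ is nowhere dense and has measure $1/2$, and $(h^{-1})'=1$ outside it. If $h^{-1}$ is $\mathcal C^1$ on an open interval $O$, it is therefore a translation there, so $O\cap h(K)$ is negligible. Thus almost every point of $h(K)$ lies in $\Omega^c$.

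We write $\Pi_Y$ for the orthogonal projection onto a subspace $Y$, and $\mathcal N(z)=z/\|z\|$. For a symmetric matrix $H$, we write $H[u]=\langle Hu,u\rangle$. For a set $I$ of indices, $T_I=\bigcap_{i\in I}\ker G_i$, with $T_\emptyset=\mathbb R^p$. The letters $c,C$ denote positive constants. *Negligible* means of Lebesgue measure zero; in dimension zero, only the empty set is negligible.

We use the following standard facts. The critical values of a $\mathcal C^1$ map between open subsets of $\mathbb R^n$ form a negligible set (Sard's theorem). A locally Lipschitz map into $\mathbb R^n$ sends negligible subsets of $\mathbb R^n$, and manifolds of dimension less than $n$, to negligible sets. The boundary of a convex set and the zero set of a nonzero polynomial are negligible.

## 3. The smooth part of the objective function

Assume A1–A3. Given a set $J$ of indices and points $\theta_i\in\Sigma_i$ for $i\in J$, let
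$$U_J=\{x: G_ix\notin\Sigma_i\ \text{for all } i\notin J\},\qquad \Theta=\{x\in U_J: G_ix=\theta_i\ \text{for all } i\in J\}.$$
The nonempty sets $\Theta$ are the *strata*. They form an at most countable partition of $\mathbb R^p$.

Fix one stratum. It is open in an affine space $\mathcal A$ with direction $T=T_J$. Let $\mathcal E_J$ be (1) with the terms $i\in J$ removed; it is $\mathcal C^m$ for $x$ in the open set $U_J$. Gradients and Hessians of $\mathcal E_J$ are taken in $x$. We call $x\in\Theta$ *stationary* if $\nabla\mathcal E_J(x,y)\in T^\perp$.

Split the parameters $(\beta,y)$ into
$$b=(\beta_i)_{i\in J\cap R}\in\mathcal B:=(0,\infty)^{J\cap R},\qquad \pi=\big((\beta_i)_{i\in R\setminus J},y\big)\in\Lambda:=(0,\infty)^{R\setminus J}\times\mathbb R^q.$$
The function $\mathcal E_J$ does not involve $b$. We compare it with the quadratic functions
$$f_\lambda(x)=\|Lx\|^2+\langle\lambda,\tau(x)\rangle,\qquad \tau(x)=\Big(\big(\tfrac12\|G_ix-\theta_i\|^2\big)_{i\in R\setminus J},\,-2Lx\Big),$$
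where $\lambda=(\omega,\eta)\in\Lambda$. The Hessian of $f_\lambda$,
$$Q_\lambda=2L^TL+\sum_{i\in R\setminus J}\omega_iG_i^TG_i,$$
is positive semidefinite. By A1 and A2 it is positive definite on $T$. Hence $f_\lambda$ has a unique minimizer $X(\lambda)$ on $\mathcal A$. Put
$$\Xi(\lambda)=\nabla f_\lambda(X(\lambda))\in T^\perp.$$
By Cramer's rule, $X$ and $\Xi$ are rational maps without poles in $\Lambda$, whatever the potentials are. With $\Gamma=D\tau(X(\lambda))$, differentiation gives

$$D\Xi(\lambda)\dot\lambda=Q_\lambda DX(\lambda)\dot\lambda+\Gamma^T\dot\lambda\in T^\perp,\qquad DX(\lambda)\dot\lambda\in T.\tag{4}$$

For $x\in U_J$, write $t_i=\|G_ix-\theta_i\|$ for $i\in R\setminus J$, and define
$$\ell(x,\pi)=\Big(\big(\beta_i\phi_i'(t_i)/t_i\big)_{i\in R\setminus J},\ y-\tfrac12\sum_{i\in P\setminus J}M_i^T\nabla\varphi_i(G_ix)\Big)\in\Lambda.$$
For fixed $x$, the map $\pi\mapsto\ell(x,\pi)$ is an affine bijection of $\Lambda$ with positive diagonal linear part. On the open set $\Lambda_0=X^{-1}(\Theta)$, the equation

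$$\ell(X(\lambda),\Psi(\lambda))=\lambda\tag{5}$$

therefore defines a $\mathcal C^{m-1}$ map $\Psi:\Lambda_0\to\Lambda$.

**Lemma 3.1.** *Let $x\in U_J$, $\lambda=\ell(x,\pi)$ and $\Gamma=D\tau(x)$. There is a symmetric matrix $B$ such that*

$$\nabla\mathcal E_J(x,y)=\nabla f_\lambda(x),\qquad \partial_x\ell(x,\pi)=B\Gamma,\qquad H:=\nabla^2\mathcal E_J(x,y)=Q_\lambda+\Gamma^TB\Gamma.\tag{6}$$

*If $x\in\Theta$ is stationary, then $x=X(\lambda)$, $\pi=\Psi(\lambda)$ and $\nabla\mathcal E_J(x,y)=\Xi(\lambda)$.*

*Proof.* We have $\mathcal E_J(x,y)=\|Lx\|^2+\rho(\tau(x))$, where
$$\rho\big((\tau_i),\tau_0\big)=\|y\|^2+\langle y,\tau_0\rangle+\sum_{i\in P\setminus J}\varphi_i(-M_i\tau_0/2)+\sum_{i\in R\setminus J}\beta_i\phi_i(\sqrt{2\tau_i}).$$
This function is $\mathcal C^m$ near $\tau(x)$, and $\nabla\rho(\tau(x))=\ell(x,\pi)$. The chain rule gives (6) with $B=\nabla^2\rho(\tau(x))$. A stationary $x$ is then a critical point of $f_\lambda$ on $\mathcal A$, so it equals $X(\lambda)$. The other two identities follow. □

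In the next two lemmas, $x\in\Theta$ is stationary and $\lambda,\Gamma,B,H$ are as in Lemma 3.1.

**Lemma 3.2.** *If the restriction of the form $H$ to $T$ is singular, then $\pi$ is a critical value of $\Psi$.*

*Proof.* Take $v\in T\setminus\{0\}$ with $Hv\in T^\perp$, and put $\dot\lambda=B\Gamma v$. By (4) and (6), $Q_\lambda$ maps the vector $v-DX(\lambda)\dot\lambda\in T$ into $T^\perp$. Hence $v=DX(\lambda)\dot\lambda$, and in particular $\dot\lambda\neq0$. Differentiating (5) gives
$$B\Gamma v+\partial_\pi\ell\;D\Psi(\lambda)\dot\lambda=\dot\lambda.$$
Since $\partial_\pi\ell$ is invertible, $D\Psi(\lambda)\dot\lambda=0$. □

The next lemma controls $H$ in the transversal directions that $\Xi$ does not reach.

**Lemma 3.3.** *Let $V\subset T^\perp$ be a subspace containing $\Xi(\Lambda)$. If $H$ is positive definite on $T$, then*
$$H[u]\ge c\,Q_\lambda[u]-C\|u\|\,\|\Pi_Vu\|\qquad\text{for all }u\in\mathbb R^p.$$

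*Proof.* Since $Q_\lambda$ is positive definite on $T$, there is a linear decomposition $u=v+z$ with $v\in T$ and $Q_\lambda z\in T^\perp$. It satisfies $Q_\lambda[u]=Q_\lambda[v]+Q_\lambda[z]$. The range of $D\Xi(\lambda)$ lies in $V$, so (4) gives, for every $\dot\lambda$,
$$\langle\dot\lambda,\Gamma z\rangle=\langle D\Xi(\lambda)\dot\lambda,z\rangle=\langle D\Xi(\lambda)\dot\lambda,\Pi_Vu\rangle.$$
Thus $\|\Gamma z\|\le C\|\Pi_Vu\|$. The claim follows from $H[v]\ge cQ_\lambda[v]$ and
$$H[u]=H[v]+Q_\lambda[z]+\langle B\Gamma(2v+z),\Gamma z\rangle.\qquad\square$$

Put $W=\sum_{i\in J\cap P}\operatorname{ran}G_i^T$, and let $V$ be a subspace with $W\subset V\subset T^\perp$. A *slice* is a set $(\xi_0+W)\times\mathcal B$ with $\xi_0\in V$. A Borel subset of $V\times\mathcal B$ is *thin* if its intersection with each slice is negligible in that slice.

**Proposition 3.4.** *Let $Z\subset V\times\mathcal B$ be thin. For almost every $(\beta,y)$, the following hold whenever $x\in\Theta$ and $\xi:=\nabla\mathcal E_J(x,y)\in V$:*

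*(a) the restriction of $\nabla^2\mathcal E_J(x,y)$ to $T$ is nonsingular;*

*(b) $\Xi(\Lambda)\subset V$;*

*(c) $(\xi,b)\notin Z$.*

*Proof.* Such a point $x$ is stationary, so $\pi=\Psi(\lambda)$ and $\xi=\Xi(\lambda)$ for some $\lambda\in\Lambda_0$. Lemma 3.2 and Sard's theorem give (a).

If $\Xi(\Lambda)\not\subset V$, then $\Xi^{-1}(V)$ is the zero set of a nonzero rational map, and is negligible. So is $\Psi(\Lambda_0\cap\Xi^{-1}(V))$. For $\pi$ outside this image there is no point $x$ as in the statement. This gives (b).

Suppose now that $\Xi(\Lambda)\subset V$. By A2, $W\subset\operatorname{ran}L^T$, so $L^T$ maps some subspace $W'\subset\mathbb R^q$ isomorphically onto $W$. For $\delta\in W'$, replacing $\eta$ by $\eta+\delta$ changes $f_\lambda$ by a function that is constant on $\mathcal A$. Hence $X$ is unchanged and
$$\Xi(\omega,\eta+\delta)=\Xi(\omega,\eta)-2L^T\delta.$$
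Integrating first in $(\delta,b)$, Fubini's theorem shows that the Borel set
$$\{(\lambda,b)\in\Lambda_0\times\mathcal B:(\Xi(\lambda),b)\in Z\}$$
is negligible. So is its image under $(\lambda,b)\mapsto(\Psi(\lambda),b)$, which gives (c). □

## 4. The objective function with its singular terms

Two more assumptions are needed, but only for the statement about $\Omega_*$.

**A4.** *For $i\in P$, the set $\Sigma_i$ is finite, and at each $\theta\in\Sigma_i$ one of the following holds as $z\to0$, $z\ne0$:*

$$\nabla\varphi_i(\theta+z)-\psi(\mathcal N(z))\to0\quad\text{for some Lipschitz map }\psi\text{ on the unit sphere},\tag{7}$$

$$\langle\nabla\varphi_i(\theta+z),\mathcal N(z)\rangle\to+\infty.\tag{8}$$

*For $i\in R$, the function $\phi_i$ is continuous at $0$, and $\sigma_i=\lim_{t\searrow0}\phi_i'(t)$ exists in $[0,\infty]$.*

**A5.** *For $i\in P$, whenever $\|z_n\|\to\infty$ and $(a_n)$ is bounded,*
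$$\liminf_{n\to\infty}\frac{\langle\nabla\varphi_i(z_n),z_n-a_n\rangle}{\|z_n\|^2}\ge0.$$

Assumption A5 holds if $\nabla\varphi_i(z)=o(\|z\|)$ at infinity. It also holds for nondecreasing radial potentials of any growth. Neither A4 nor A5 can simply be omitted.

**Example 4.** Let $(y_k)$ be dense in $[0,1]$, and let $I_k\subset(0,\infty)$ be disjoint compact intervals of positive length tending to $0$. There is a continuous, compactly supported $\varphi$, smooth outside $0$, with $\varphi'(x)=2(y_k-x)$ on $I_k$. Then $(x-y_k)^2+\varphi(x)$ is constant on $I_k$, so $[0,1]\subset\overline{\Omega^c}$. If the intervals tend to infinity instead, the same construction works with $\varphi$ smooth on $\mathbb R$ and of unbounded support.

**Theorem 4.1.** *Let $\mathcal E$ be given by (1), let $m\ge2$, and assume A1–A3.*

*(i) For almost every $\beta\in(0,\infty)^R$, the set $\Omega^c$ is negligible in $\mathbb R^q$.*

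*(ii) If A4 and A5 also hold, then for almost every $\beta$ the open set $\Omega_*$ has negligible complement. In particular, $\overline{\Omega^c}$ is negligible.*

*If $R=\emptyset$, there are no weights and the conclusions hold for the given objective function.*

**Remark 1.** If $L$ is injective we may take $R=\emptyset$, and the kernel conditions in A1 and A2 are automatic. By compactness of the sphere, H4 and H5 of [5] imply (7), while H3 implies A5. So Theorem 4.1 contains [5, Theorem 4.2].

**Corollary 4.2.** *Suppose that $P=\emptyset$ and A3 holds.*

*(i) If A1 fails, then $\Omega=\emptyset$ for every $\beta$. Thus A1 is necessary and sufficient for the conclusion of Theorem 4.1(i).*

*(ii) Suppose that A1 holds and $\liminf_{t\searrow0}\phi_i(t)/t>0$ for all $i$. Then for every $y\in\mathbb R^q$, we have $y\in\Omega$ for almost every $\beta$.*

**Remark 2.** All the functions (3) satisfy A3 and A4, and A5 is void when $P=\emptyset$. For discrete gradients on a connected grid, A1 says that $L$ does not annihilate the constant image $\mathbf 1$. Both parts of Theorem 4.1 then apply with no other condition on $L$.

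We now give the steps of the proof. The auxiliary statements and the corollary are proved in the appendix. Assume A1–A3 and fix a stratum, with the notation of §3. For $x\in\Theta$,

$$\mathcal E(x+u,y)-\mathcal E(x,y)=\mathcal E_J(x+u,y)-\mathcal E_J(x,y)+g_b(u),\tag{9}$$

where
$$g_b(u)=\sum_{i\in J\cap P}\big(\varphi_i(\theta_i+G_iu)-\varphi_i(\theta_i)\big)+\sum_{i\in J\cap R}\beta_i\phi_i(\|G_iu\|).$$
Since $g_b$ need not grow linearly, we measure departures from the stratum by
$$\nu(u)=\|\Pi_Wu\|+\sum_{i\in J\cap R}\phi_i(\|G_iu\|),$$
which vanishes exactly on $T$. From now on,
$$V=\{\xi\in\mathbb R^p:\ \langle\xi,u\rangle=O(\nu(u))\text{ as }u\to0\}.$$
This subspace does not depend on $(\beta,y)$, and $W\subset V\subset T^\perp$. Using a basis of $V$, we get

$$\|\Pi_Vu\|\le C\nu(u)\quad\text{for small }u.\tag{10}$$

For $(\xi,b)\in V\times\mathcal B$, define the *margin*
$$\mu(\xi,b)=\liminf_{u\to0,\ u\notin T}\frac{\langle\xi,u\rangle+g_b(u)}{\nu(u)}\in[-\infty,\infty],$$
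with $\mu=+\infty$ if $T=\mathbb R^p$.

**Lemma 4.3.** *The map $\mu:V\times\mathcal B\to[-\infty,\infty]$ is continuous, and $Z_0=\{\mu=0\}$ is thin.*

The margin gives a necessary condition for a minimum and a matching sufficient one.

**Proposition 4.4.** *Let $x\in\Theta$ be a local minimizer of $\mathcal E(\cdot,y)$, and put $\xi=\nabla\mathcal E_J(x,y)$. Then $\xi\in V$, $\mu(\xi,b)\ge0$, and $\nabla^2\mathcal E_J(x,y)$ is positive semidefinite on $T$.*

**Proposition 4.5.** *Suppose that $\Xi(\Lambda)\subset V$. Let $x\in\Theta$ be stationary, with $\nabla^2\mathcal E_J(x,y)$ positive definite on $T$ and $\mu(\nabla\mathcal E_J(x,y),b)>0$. Then there is a $\mathcal C^{m-1}$ minimizer function $\mathcal X$, with values in $\Theta$, such that $\mathcal X(y)=x$. For $y'$ near $y$, the point $\mathcal X(y')$ is the only stationary point in a fixed neighborhood of $x$ in $\Theta$.*

*Proof of Theorem 4.1(i).* Apply Proposition 3.4 to each stratum with $Z=Z_0$, and take $(\beta,y)$ outside the countable union of the exceptional sets. Let $x$ be a local minimizer. By Proposition 4.4, conclusions (a)–(c) of Proposition 3.4 apply to it. They show that $\Xi(\Lambda)\subset V$ and that both inequalities in Proposition 4.4 are strict. Proposition 4.5 then provides a minimizer function through $x$. Hence $y\in\Omega$ for almost every $(\beta,y)$, and Fubini's theorem gives the claim. □

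For part (ii) we must prevent minimizers from approaching a stratum from outside, and from escaping to infinity. Assume A4 and put
$$J_0=\{i\in J\cap R:\sigma_i=0\},\qquad J_+=J\setminus J_0.$$
Let $J_\infty\subset J_+$ consist of the indices for which (8) holds at $\theta_i$. For the other $i\in J$, (7) holds with a map $\psi_i$; if $i\in R$, it is $\psi_i(w)=\beta_i\sigma_iw$.

For $i\in R$ we have $\phi_i(t)/t\to\sigma_i$ as $t\searrow0$. Hence $\|G_iu\|=O(\nu(u))$ for $i\in J_+$, while $\nu(tu)=o(t)$ for $u\in T_{J_+}$. It follows that

$$V=T_{J_+}^\perp.\tag{11}$$

Let $Z_1$ be the set of $(\xi,b)\in V\times\mathcal B$ for which there is a unit vector $u\in V$ such that, with $K=\{i\in J_+:G_iu=0\}$,

$$J_\infty\subset K\qquad\text{and}\qquad \xi+\sum_{i\in J_+\setminus K}G_i^T\psi_i(\mathcal N(G_iu))\in T_K^\perp.\tag{12}$$

**Lemma 4.6.** *Under A4, the set $Z_1$ is thin.*

Call $(\beta,y)$ *regular* if the conclusion of Proposition 3.4 holds on every stratum with $Z=Z_0\cup Z_1$. Almost every $(\beta,y)$ is regular.

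**Proposition 4.7.** *Assume A4 and let $(\beta,y)$ be regular. Let $x_n$ be a local minimizer of $\mathcal E(\cdot,y_n)$, with $(x_n,y_n)\to(x,y)$. Then Proposition 4.5 applies to $x$ on its stratum, and the resulting minimizer function satisfies $x_n=\mathcal X(y_n)$ for large $n$.*

In particular, under A4 and for regular $(\beta,y)$, each local minimizer is isolated from the others.

**Lemma 4.8.** *Assume A4 and A5, and fix $\beta$. The local minimizers of $\mathcal E(\cdot,y)$ remain in a bounded set as $y$ ranges over a bounded set.*

*Proof of Theorem 4.1(ii).* Let $(\beta,y)$ be regular. If $\mathcal E(\cdot,y)$ had infinitely many local minimizers, Lemma 4.8 would give a convergent sequence of distinct ones. This contradicts Proposition 4.7 with $y_n=y$.

So there are finitely many. Let $\mathcal X_1,\dots,\mathcal X_k$ be the minimizer functions through them given by Proposition 4.5. Their values are distinct near $y$. If $y\notin\Omega_*$, there are $y_n\to y$ and local minimizers $x_n$ of $\mathcal E(\cdot,y_n)$ different from all the $\mathcal X_j(y_n)$. By Lemma 4.8 a subsequence converges. By Proposition 4.7 its limit is some $\mathcal X_j(y)$, and $x_n=\mathcal X_j(y_n)$ eventually along it. This contradiction shows that $y\in\Omega_*$. Fubini's theorem completes the proof. □

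## 5. Appendix

**Proof of Lemma 4.3.** By (10) and the inequality $|g_b-g_{b'}|\le\|b-b'\|\,\nu$,
$$\mu(\xi',b')\ge\mu(\xi,b)-C\big(\|\xi-\xi'\|+\|b-b'\|\big)$$
on $V\times\mathcal B$. So $\mu$ is continuous and $Z_0$ is closed.

The numerator in the definition of $\mu$ is affine in $(\xi,b)$. Hence $\{\mu\ge0\}$ meets each slice in a convex set. Let $(\xi,b)$ be an interior point of this set, relative to the slice, and let $(e_k)$ be an orthonormal basis of $W$. For some $\delta>0$ we have $\mu(\xi-\delta e,b-\delta\mathbf 1)\ge0$ for all $e$ in the finite set $\{0\}\cup\{\pm e_k\}$. Therefore
$$\langle\xi,u\rangle+g_b(u)\ge\delta\Big(\max_e\langle e,u\rangle+\sum_{i\in J\cap R}\phi_i(\|G_iu\|)\Big)-o(\nu(u))\ge(c\delta-o(1))\,\nu(u),$$
and $\mu(\xi,b)>0$. Thus, in each slice, $Z_0$ lies in the boundary of a convex set. □

**Proof of Proposition 4.4.** Since $g_b=0$ on $T$, (9) shows that $\xi\in T^\perp$ and that the Hessian is positive semidefinite on $T$. It also gives

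$$F(u):=\langle\xi,u\rangle+g_b(u)\ge-C\|u\|^2\quad\text{for small }u.\tag{13}$$

Let $u_n\to0$ with $u_n\notin T$, and put $h_n=\nu(u_n)>0$. It suffices to find a subsequence along which

$$\langle\xi,u_n\rangle=O(h_n)\qquad\text{and}\qquad F(u_n)\ge-o(h_n).\tag{14}$$

If $\|u_n\|\le h_n$ infinitely often, this is immediate from (13). We may therefore assume that $h_n\to0$.

After extraction, there is $I\subset J\cap R$ such that $\|G_iu_n\|/h_n$ is bounded for $i\in I$ and tends to infinity for $i\in(J\cap R)\setminus I$. Every sequence $w_n=O(h_n)$ then satisfies, for large $n$,

$$\phi_i(\|G_iw_n\|)\le\phi_i(\|G_iu_n\|),\qquad i\in(J\cap R)\setminus I,\tag{15}$$

because $\phi_i$ is increasing.

Let $Y=T_I\cap W^\perp$. For $v\in Y$, the terms of $g_b(h_nv)$ with $i\in I\cup(J\cap P)$ vanish. By (15), $g_b(h_nv)\le\|b\|h_n$ for large $n$. Insert $h_nv$ in (13), divide by $h_n$ and pass to the limit. This gives $\langle\xi,v\rangle\ge-\|b\|$ for every $v$ in the subspace $Y$. Hence $\xi\in Y^\perp$.

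Now put $w_n=\Pi_{Y^\perp}u_n$. By equivalence of norms on $Y^\perp$,
$$\|w_n\|\le C\Big(\|\Pi_Wu_n\|+\sum_{i\in I}\|G_iu_n\|\Big)=O(h_n).$$
So $\langle\xi,u_n\rangle=\langle\xi,w_n\rangle=O(h_n)$. Replacing $u_n$ by $w_n$ does not change the terms of $g_b$ with $i\in I\cup(J\cap P)$, and by (15) it does not increase the others. Thus $F(u_n)\ge F(w_n)\ge-Ch_n^2$, which proves (14). □

**Proof of Proposition 4.5.** We first show that $x$ is a strict local minimizer. Use the notation of Lemma 3.1, with $\xi=\Xi(\lambda)$. Near $x$, the function $\mathcal E_J(\cdot,y)$ is a $\mathcal C^2$ function of $Lx$ and of the $G_ix$ with $i\in R\setminus J$. Its Taylor expansion therefore has the form
$$\mathcal E_J(x+u,y)-\mathcal E_J(x,y)=\langle\xi,u\rangle+\tfrac12H[u]+o(Q_\lambda[u]).$$
Choose $0<\mu_0<\mu(\xi,b)$. Then $\langle\xi,u\rangle+g_b(u)\ge\mu_0\nu(u)$ for all small $u$; on $T$ both sides vanish. Combining (9), Lemma 3.3 and (10), we obtain
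$$\mathcal E(x+u,y)-\mathcal E(x,y)\ge(\mu_0-C\|u\|)\,\nu(u)+(c/2-o(1))\,Q_\lambda[u].$$
If $u\ne0$ and $\nu(u)=0$, then $u\in T$ and $Q_\lambda[u]>0$. So the right side is positive for small $u\ne0$.

Next apply the implicit function theorem to $\Pi_T\nabla\mathcal E_J(x',y')=0$, with $x'\in\Theta$. It gives a locally unique $\mathcal C^{m-1}$ branch $\mathcal X$ of stationary points through $(x,y)$. Near $y$, the Hessian along this branch remains positive definite on $T$. By Lemma 3.1 the gradient remains in $\Xi(\Lambda)\subset V$, and by Lemma 4.3 its margin remains positive. The first paragraph therefore applies to each $\mathcal X(y')$ with $y'$ near $y$. □

**Proof of Lemma 4.6.** There are finitely many sets $K$, so we fix one with $J_\infty\subset K\subset J_+$. By (11), only $K\ne J_+$ can occur. Put
$$Y=V\cap T_K,\qquad U=\{u\in Y:G_iu\ne0\text{ for all }i\in J_+\setminus K\},\qquad I=(J_+\setminus K)\cap R.$$
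The triples $(u,\xi,b)$ with $u\in U$, $\|u\|=1$ and (12) form a $\sigma$-compact set. Its projection, the part of $Z_1$ associated with $K$, is therefore Borel.

Fix a slice $\mathcal S$, of dimension $d$, and define a smooth map $F:U\times\mathcal S\to Y$ by
$$F(u,\zeta,b)=\Pi_Y\Big(\zeta+\sum_{i\in I}\beta_i\sigma_iG_i^T\mathcal N(G_iu)\Big).$$
Here $0<\sigma_i<\infty$. We claim that $F$ is a submersion. Let $v\in Y$ be orthogonal to the range of $DF$ at some point. Varying $\zeta$ gives $v\in W^\perp$, so $G_iv=0$ for $i\in J\cap P$. Varying $\beta_i$ gives $\langle\mathcal N(G_iu),G_iv\rangle=0$ for $i\in I$. Varying $u$ in the direction $v$ then gives
$$\sum_{i\in I}\beta_i\sigma_i\frac{\|G_iv\|^2}{\|G_iu\|}=0.$$
Since also $v\in T_K$, we get $v\in T_{J_+}\cap V=\{0\}$, which proves the claim.

The map $F$ is invariant under positive scaling of $u$, so its restriction to $\|u\|=1$ is still a submersion. The zero set of this restriction is empty or a manifold of dimension $d-1$. By (12), its image under the locally Lipschitz map
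$$(u,\zeta,b)\mapsto\Big(\zeta-\sum_{i\in(J_+\setminus K)\cap P}G_i^T\psi_i(\mathcal N(G_iu)),\ b\Big)\in\mathcal S$$
contains the part of $Z_1\cap\mathcal S$ associated with $K$. That part is thus negligible in $\mathcal S$. □

**Proof of Proposition 4.7.** Let $\Theta$ be the stratum of $x$, and put $\xi=\nabla\mathcal E_J(x,y)$. For large $n$ we have $x_n\in U_J$. For $i\in J$, the point $G_ix_n$ then either equals $\theta_i$ or lies outside the finite set $\Sigma_i$. For $i\in J_0$, the potential $\varphi_i$ is $\mathcal C^1$ on $\mathbb R^s$, with $\nabla\varphi_i(\theta_i)=0$.

Let $v$ satisfy $G_iv=0$ for every $i\in J_+$ with $G_ix_n=\theta_i$. Then $\mathcal E(\cdot,y_n)$ is differentiable at $x_n$ along $v$, and minimality gives

$$\langle\nabla\mathcal E_J(x_n,y_n),v\rangle+\sum_{i\in J:\ G_ix_n\ne\theta_i}\langle\nabla\varphi_i(G_ix_n),G_iv\rangle=0.\tag{16}$$

*Step 1: the limit is stationary.* Take $v\in T_{J_+}$ in (16) and let $n\to\infty$. Only indices in $J_0$ contribute to the sum, and their terms tend to zero. By (11), $\xi\in V$. Since $(\beta,y)$ is regular, (a)–(c) of Proposition 3.4 hold at $x$.

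*Step 2: $x_n\in\Theta$ for large $n$.* Let $\pi_n$ be $\pi$ with $y$ replaced by $y_n$. Put $\lambda_n=\ell(x_n,\pi_n)$, which converges in $\Lambda$, and $u_n=x_n-X(\lambda_n)$. For $i\in J$ we have $G_iu_n=G_ix_n-\theta_i\to0$. In particular, $v=u_n$ is allowed in (16). By (6),
$$\nabla\mathcal E_J(x_n,y_n)=\Xi(\lambda_n)+Q_{\lambda_n}u_n.$$
The matrices $Q_{\lambda_n}$ are positive semidefinite, and $\Xi(\lambda_n)$ is a bounded sequence in $V$. Hence

$$\sum_{i\in J:\ G_iu_n\ne0}\langle\nabla\varphi_i(\theta_i+G_iu_n),G_iu_n\rangle\le C\|\Pi_Vu_n\|.\tag{17}$$

Suppose that $\Pi_Vu_n\ne0$ along a subsequence. After extraction, $\mathcal N(\Pi_Vu_n)$ converges to a unit vector $u\in V$. By (11), $G_iu_n=G_i\Pi_Vu_n$ for $i\in J_+$. In (17), the terms with $i\in J_0$ are positive, and those with $i\in J_+\setminus J_\infty$ are $O(\|\Pi_Vu_n\|)$. For any $M>0$, those with $i\in J_\infty$ are eventually at least $M\|G_iu_n\|$. It follows that $G_iu=0$ for $i\in J_\infty$.

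Let $K=\{i\in J_+:G_iu=0\}$. For $i\in J_+\setminus K$, we have $G_iu_n\ne0$ eventually, and $\mathcal N(G_iu_n)\to\mathcal N(G_iu)$. So every $v\in T_K$ is allowed in (16). Passing to the limit with (7) gives (12). Thus $(\xi,b)\in Z_1$, contrary to (c).

Consequently $\Pi_Vu_n=0$ for large $n$. The sum in (17) then has only indices in $J_0$, whose terms are positive, so it must be empty. This means that $x_n\in\Theta$.

*Step 3: conclusion.* Apply Proposition 4.4 to $x_n\in\Theta$ and pass to the limit, using Lemma 4.3. We find that $\mu(\xi,b)\ge0$ and that $\nabla^2\mathcal E_J(x,y)$ is positive semidefinite on $T$. By (a) and (c), both inequalities are strict. Together with (b), these are the hypotheses of Proposition 4.5. Its uniqueness statement gives $x_n=\mathcal X(y_n)$ for large $n$. □

**Proof of Lemma 4.8.** We use a decomposition valid for any sequence $(x_n)$ in $\mathbb R^p$. After extraction, each of the sequences $Lx_n,G_1x_n,\dots,G_rx_n$ is bounded or tends to infinity in norm. Let $Y$ be the intersection of the kernels of the operators that give bounded sequences, with $Y=\mathbb R^p$ if there are none. These operators are jointly injective on $Y^\perp$, so

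$$x_n=a_n+z_n,\qquad z_n=\Pi_Yx_n,\qquad (a_n)\text{ bounded}.\tag{18}$$

Suppose now that $x_n$ is a local minimizer of $\mathcal E(\cdot,y_n)$, with $(y_n)$ bounded and $\|x_n\|\to\infty$. Let $I=\{i:\|G_ix_n\|\to\infty\}$. The terms with $i\notin I$ are constant in the direction $z_n$. Those with $i\in I$ are smooth near $x_n$ for large $n$. Hence
$$2\langle Lx_n-y_n,Lz_n\rangle+\sum_{i\in I}\langle\nabla\varphi_i(G_ix_n),G_ix_n-G_ia_n\rangle=0.$$
For $i\in I\cap R$, the gradient is a positive multiple of $G_ix_n-\theta_i$, so the corresponding term is eventually positive.

If $\|Lx_n\|\to\infty$, the first term equals $(2+o(1))\|Lx_n\|^2$. By A5 and $G_i=M_iL$, the terms with $i\in I\cap P$ are at least $-o(\|Lx_n\|^2)$. If instead $(Lx_n)$ is bounded, the first term vanishes, $I\subset R$ by A2, and $I\ne\emptyset$ by A1. In both cases the left side is eventually positive, a contradiction. □

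**Proof of Corollary 4.2.** (i) Fix $(\beta,y)$ and a minimizing sequence $(x_n)$ of the nonnegative function $\mathcal E(\cdot,y)$. Then $(Lx_n)$ is bounded. Apply (18), which does not use A1. Replacing $x_n$ by $a_n$ leaves unchanged the data term and the terms for which $G_ix_n$ is bounded. For large $n$ it decreases the others. So $(a_n)$ is a bounded minimizing sequence. By A3, $\mathcal E(\cdot,y)$ is lower semicontinuous, and it therefore has a global minimizer. If A1 fails, the objective is constant on a line through this minimizer. Hence $y\notin\Omega$.

(ii) The slope condition gives $\nu(u)\ge c\|\Pi_{T^\perp}u\|$ for small $u$. Thus $V=T^\perp$ on every stratum, and (b) of Proposition 3.4 always holds.

Since $P=\emptyset$, the map $\Psi$ has the form $\Psi(\omega,y)=(\Psi_y(\omega),y)$, and $(\omega,y)$ is critical for $\Psi$ exactly when $\omega$ is critical for $\Psi_y$. Fix $y$. Sard's theorem for $\Psi_y$ gives (a) for almost every $\beta$.

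Finally, $W=\{0\}$, so the slices are the sets $\{\xi\}\times\mathcal B$. By Lemma 4.3 and Fubini's theorem, the pairs $(\omega,b)$ with $(\omega,y)\in\Lambda_0$ and $\mu(\Xi(\omega,y),b)=0$ form a negligible set. Its image under $(\omega,b)\mapsto(\Psi_y(\omega),b)$ is negligible. This gives (c), with $Z=Z_0$, for almost every $\beta$. Propositions 4.4 and 4.5 now show that $y\in\Omega$. □
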